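# A counterexample to the finite-time point-local regret bound for partial monitoring, with a matching upper bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartók (2013) stated a regret bound for locally observable partial-monitoring games that does not involve the number of actions $N$. It depends on the size $N'$ of the largest point-local game, the gap $\epsilon$ between non-neighboring cells, the size $V_{\max}$ of the estimators, and the dimension $|\mathcal M|$ of the loss differences. He conjectured that the dependence on the dimension can be removed. We show that, as guarantees holding uniformly over games and horizons, both the bound and the conjecture are false, whichever $\ell_p$ norm measures the gap.

We prove an upper bound of order $(V_{\max}/\epsilon)\sqrt{|\mathcal M|T\log N}$ for all games in Bartók's class. We match it up to a constant factor when $N$ and the horizon $T$ exceed fixed polynomials in $|\mathcal M|$ and $\log N\le c\epsilon^2|\mathcal M|$. If the gap is measured in total variation, the lower bound holds with $N'=2$ and extends to $\log N$ of order $|\mathcal M|$. The hard games depend on the horizon, and their opponents are stochastic.

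**Keywords:** partial monitoring, point-local games, minimax regret, lower bounds

## 1. Introduction

In partial monitoring, a learner repeatedly picks an action while an opponent picks an outcome. The pair determines a loss, which stays hidden, and a feedback symbol, which the learner sees. The regret compares the learner's total loss with that of the best fixed action.

As an example, take a shop that can offer a default product or one of many specialized products. At most one specialized product beats the default, and offering a product returns a noisy score of how well it fits the customers' taste. No more than two products are ever tied for first place, so every close decision is between two actions. Yet the shop must first discover which two. How much can this search cost?

The general model goes back to Piccolboni and Schindelhauer (2001). Under local observability the regret grows as $\sqrt T$, up to logarithms, against both stochastic opponents (Bartók et al., 2011) and adversarial ones (Foster and Rakhlin, 2012). To sharpen the dependence on the game, Bartók (2013) introduced point-local games, the maximal sets of actions that can be optimal together. His Theorem 15 concerns non-degenerate games in which any two actions with intersecting cells are locally observable. It states that the expected regret is at most

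$$
1+24\frac{V_{\max}}{\epsilon_{\mathcal G}}\sqrt{|\mathcal M|T\log\frac{2T^2}{|\mathcal M|}}+\sqrt{\frac6{\epsilon_{\mathcal G}}}\,(2L_{\max}+4V_{\max})\sqrt{N'T\log N'\log T}. \tag{1}
$$

The term with $|\mathcal M|$ pays for the search. It is the only place where the number of outcomes enters, and Bartók conjectured that a better search would remove this dependence.

The closest later work is that of Lattimore and Szepesvári (2019a). For the same class they obtain a bound that is asymptotically $O(F\sqrt{N'T\log N})$ for each fixed game with $F$ feedback symbols. They also show that linear dependence on $F$ is necessary. They point out a gap in the proof of (1), which they expected could be repaired. For non-degenerate locally observable games, Lattimore and Szepesvári (2019b, 2020) give bounds free of $\epsilon_{\mathcal G}$ but polynomial in $N$. In linear partial monitoring, Kirschner et al. (2023) and Di Gennaro et al. (2025) bound the regret through constants that measure the alignment of losses and observations.

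We show that no algorithm satisfies (1), and we determine the cost of the search. In the parameter ranges of Theorems 5 and 9, the worst-case minimax regret has order

$$
\frac{V_{\max}}{\epsilon_{\mathcal G}}\sqrt{|\mathcal M|\,T\log N}.
$$

The factor $\log N$ matters because it can be of order $|\mathcal M|$ while $\epsilon_{\mathcal G}$ stays constant. A bound that avoids $N$ must then be linear in $|\mathcal M|$.

Our first construction has $N'=2$, and its cells are separated in total variation. The second has larger point-local games, but its cells are separated in every $\ell_p$ norm. Both depend on $T$, so they are consistent with the asymptotic bound for a fixed game. The constructions are the main contribution. The matching upper bound is a short adaptation of arguments of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019b).

## 2. Preliminaries

A game consists of a known loss matrix $\mathcal L\in\mathbb R^{N\times M}$ and a known feedback matrix $\mathcal H\in\Sigma^{N\times M}$. Let $\ell_a$ be row $a$ of $\mathcal L$, and let $L_{\max}$ be the largest loss. We identify outcomes with the vertices of the probability simplex $\Delta_M$.

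The opponent fixes outcomes $e_1,\dots,e_T$ in advance. In round $t$ the learner plays $I_t$ and sees the corresponding entry of $\mathcal H$. The minimax regret is

$$
R_T^*=\inf_{\text{learner}}\ \max_{e_1,\dots,e_T}\ \max_a\ \mathbb E\sum_{t=1}^T(\ell_{I_t}-\ell_a)^\top e_t .
$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $d_0$ is a sufficiently large absolute constant.

### 2.1. Properties of a game

We use the terminology of Bartók (2013). The *cell* $\mathcal C_a$ is the set of $q\in\Delta_M$ at which $a$ minimizes $\ell_a^\top q$. A game is *non-degenerate* if its loss vectors are distinct and its cells have full dimension. Equivalently, every action is uniquely optimal somewhere.

Two actions are *neighbors* if their cells intersect. A *point-local game* is a maximal set of actions whose cells share a point, and $N'$ is the largest size of one. We write $|\mathcal M|$ for the dimension of the span of the differences $\ell_a-\ell_b$. The *signal matrix* $S_a$ maps a distribution over outcomes to the distribution of the feedback of $a$.

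**Definition 1.** *A game is locally observable if for all neighbors $a,b$ there are vectors with $\ell_a-\ell_b=S_a^\top v_{a,b}-S_b^\top v_{b,a}$. We let $V_{\max}$ be the smallest possible bound on the max norms of these vectors.*

Lattimore and Szepesvári (2019a) call such games point-locally observable.

The constant $\epsilon_{\mathcal G}$ has more than one reading. In Lemma 12 of Bartók (2013), it is a radius such that every ball of that radius is covered by the cells of one point-local game. In the proof of that lemma, it is the least distance between non-neighboring cells. The norm is not specified. We therefore work with two extreme versions.

**Definition 2.** *Let $\epsilon^+$ be the least total variation distance between the cells of two non-neighbors, or $1$ if all actions are neighbors. Let $\epsilon^-$ be the supremum of the radii $r\le1$ such that, for every $q\in\Delta_M$, all cells meeting the max-norm ball of radius $r$ around $q$ belong to one point-local game.*

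Suppose that a non-degenerate game has a pair of non-neighbors. Take $\epsilon_{\mathcal G}$ to be either the largest admissible radius or the least distance, in total variation or in any $\ell_p$ norm. Then

$$
\epsilon^-\le\epsilon_{\mathcal G}\le2\epsilon^+ . \tag{2}
$$

Indeed, on differences of distributions all these norms lie between the max norm and the $\ell_1$ norm. Moreover, a suitably centered ball of radius above $2\epsilon^+$ contains, for each of two non-neighbors, a point where that action is uniquely optimal.

## 3. Lower bounds

Our games hide one of $n$ nearly orthogonal vectors in $\{\pm1\}^d$. Near-orthogonality keeps the cells apart, while the low dimension keeps $|\mathcal M|$ small. Such families are a familiar source of lower bounds (see, e.g., Du et al., 2020). We describe the games by *gains*, with loss equal to $1/2$ minus gain.

### 3.1. Finding a hidden vector

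We need noise with bounded support. Let $\phi(u)=\cos^2(\pi u/2)\,\mathbb I\{|u|\le1\}$. For a positive integer $m$, the function $\mu_m(y)=\phi(y/m)/m$ is a probability distribution on the integers. For an integer $|g|\le m$, define

$$
\nu_g(y)=\frac23\,\mu_m(y-g)+\frac1{3(4m+1)},\qquad y\in\{-2m,\dots,2m\}.
$$

Consider the following search problem. Vectors $x_1,\dots,x_n\in\{\pm1\}^d$ are known, and an index $J$ is drawn uniformly and hidden. A procedure adaptively chooses queries $u\in\{\pm1\}^d$. Each query returns a fresh sample from $\nu_{u^\top x_J}$. The procedure then guesses $J$.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\ge d\ge d_0$, $d^{13}\le n\le e^d$ and $T\le c_0m^2\log(n)/d$. Draw $x_1,\dots,x_n$ independently and uniformly. With probability at least $3/4$, no procedure with at most $T$ queries guesses $J$ with probability above $1/2$.*

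The difficulty is that the procedure is adaptive and is chosen after the vectors. The proof is in the appendix.

Given $d\ge d_0$, $d^{13}\le n\le e^d$ and $T\ge d\log n$, set

$$
m=\left\lceil\sqrt{\frac{dT}{c_0\log n}}\right\rceil,\qquad\lambda=\frac d{3m}.
$$

Then Lemma 3 applies, and

$$
\frac{\sqrt{c_0}}6\sqrt{\frac{d\log n}T}\le\lambda\le\frac13\sqrt{\frac{d\log n}T}. \tag{3}
$$

Let $\eta\in(0,1)$ be such that $k=\lceil6\eta^{-2}\log n\rceil\le d$. We fix vectors with three properties.

- **(P1)** The conclusion of Lemma 3 holds.
- **(P2)** For $i\ne j$, we have $|x_i^\top x_j|\le\eta d$ and $|\sum_{l\le k}x_{il}x_{jl}|\le\eta k$.
- **(P3)** On every pair of distinct coordinates, all four sign patterns occur.

For random vectors, (P2) fails with probability at most $2/n$ by Hoeffding's inequality, and (P3) fails with probability at most $2d^2(3/4)^n$. So such vectors exist. We also put $x_0=0$.

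### 3.2. Games in which only two actions can tie

Let $\eta=1/20$ and let $D\ge1$ be an integer. The actions form a tree with $n$ legs of length $D$. Action $(i,s)$ is on leg $i$ at level $s\in\{1,\dots,D\}$, and the root is written $(i,0)$ for every $i$.

The outcomes are the integer pairs $(j,\xi)$ with $0\le j\le n$ and $|\xi|\le2m$. With thresholds $\tau_u=0.55+u/(20D)$ for $1\le u\le D$, the gain of $(i,s)$ is

$$
\lambda\sum_{u=1}^s\left(\frac{x_i^\top x_j}d-\tau_u\right). \tag{4}
$$

Its feedback is

$$
\sigma=\xi+\mathbb I\{s\text{ is odd}\}\,x_i^\top x_j .
$$

Thus two adjacent actions together determine their gain difference, while each alone sees mostly noise. The use of many symbols to weaken the feedback also underlies the lower bound of Lattimore and Szepesvári (2019a).

Let $y_i(q)$ be the mean of $x_i^\top x_j/d$ under $q$. Moving from $(i,s-1)$ to $(i,s)$ changes the expected gain by $\lambda(y_i(q)-\tau_s)$. With $\tau_0=-\infty$ and $\tau_{D+1}=\infty$, it follows that

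$$
q\in\mathcal C_{(i,s)}\quad\Longrightarrow\quad\tau_s\le y_i(q)\le\tau_{s+1}. \tag{5}
$$

**Lemma 4.** *The game is non-degenerate and locally observable, with $N'=2$, $|\mathcal M|\le d+1$, $V_{\max}\le1$ and $\epsilon^+\ge1/(21D)$.*

**Proof.** By (P2), $y_i+y_{i'}\le1.05$ for $i\ne i'$. Hence $y_i\ge\tau_1$ forces $y_{i'}\le0.5$ on every other leg. So (5) is an equivalence for $s\ge1$, and the cell of the root is $\{\max_i y_i\le\tau_1\}$.

Mixing outcomes with indices $i$ and $0$ gives every value $y_i\in[0,1]$. Each action is therefore uniquely optimal somewhere, and adjacent actions are neighbors.

If $q$ and $q'$ lie in the cells of two non-adjacent actions, some $y_i$ differs between them by at least $1/(20D)$. Since $x_i^\top x_j/d\in[-\eta,1]$, the function $y_i$ is $1.05$-Lipschitz in total variation. So the neighbors are exactly the adjacent pairs, $N'=2$, and $\epsilon^+\ge1/(21D)$.

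The gain difference across an edge is $\lambda(\sigma_{\rm odd}-\sigma_{\rm even})/d-\lambda\tau_s$. Assign the constant to the even action. Both estimators are then bounded by $\lambda(2m+d)/d\le1$. Finally, every gain is an affine function of $x_j$, so $|\mathcal M|\le d+1$. ∎

A total variation ball of radius below $1/(42D)$ meets only mutually adjacent cells. So the two descriptions of $\epsilon_{\mathcal G}$ both give $\epsilon_{\mathcal G}\ge c/D$ in this norm.

**Theorem 5.** *Let $d\ge d_0$, $D\ge1$, $d^{13}\le n\le e^{cd}$ and $T\ge D^2d\log n$ be integers. There is a non-degenerate locally observable game with losses in $[0,1]$ and*

$$
N=nD+1,\qquad N'=2,\qquad|\mathcal M|\le d+1,\qquad V_{\max}\le1,\qquad\epsilon^+\ge\frac1{21D},
$$

*for which $R_T^*\ge cD\sqrt{dT\log n}$.*

**Proof.** For small $c$ we have $k\le d$, so the game above exists. Its gains are at most $\lambda D\le1/3$ in absolute value, by (3).

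The opponent draws $J$ uniformly and then draws the outcomes independently. With probability $2/3$ the outcome is $(J,\xi)$ with $\xi\sim\mu_m$. Otherwise it is $(0,\xi)$ with $\xi$ uniform.

An odd action on leg $i$ receives a sample from $\nu_{x_i^\top x_J}$, and an even action receives one from $\nu_0$. Any learner can thus be simulated with at most one query per round. Let $E_t$ be the event that $I_t=(J,s)$ for some $s\ge1$. Using the leg of $I_t$ as the guess in (P1) gives $\mathbb P(E_t)\le1/2$.

Since $y_J=2/3$ and $\tau_D=0.6$, action $(J,D)$ has the largest expected gain, and that gain is at least $\lambda D/15$. The root and the actions on other legs have expected gain at most zero. The expected regret against $(J,D)$ is therefore at least $\lambda DT/30$. Now apply (3). ∎

### 3.3. Games whose cells are separated in every norm

The previous game does not settle the Euclidean reading of (1). By spreading mass over many values of $\xi$, one can bring non-neighboring cells close together in that norm.

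To prevent this, we give each leg a single outcome, its *tag*. We then add actions, called *walls*, that beat the whole tree unless the mass of each tag is close to the corresponding $y_i$.

The walls must not reveal $J$. They need detailed feedback about the original outcomes for local observability, and this detail would distinguish those outcomes from tags. We therefore make the comparison in two steps, through intermediate outcomes called *decoys*. To one family of walls a decoy resembles an original outcome, and to the other it resembles a tag.

Assume that $D^2\log n\le cd$ and $T\ge d^9$. Set

$$
\eta=\frac1{800D},\qquad\tau_u=\frac15+\frac u{40D}\quad(1\le u\le D),\qquad m'=\left\lfloor\frac1{4\lambda D}\right\rfloor .
$$

For small $c$ we have $k\le d$ and $D^2\log n\le d$. Then (3) gives $\lambda D^2\le d^{-5/2}$, so

$$
\lambda D\le\frac\eta{16},\qquad m'\ge\frac1{8\lambda D}. \tag{6}
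$$

Let $\zeta$ range over $\{-m',\dots,m'\}^d$. There are four kinds of outcomes:

- *payloads* $(j,\xi,\zeta)$, with $0\le j\le n$ and $|\xi|\le2m$;
- *decoys* $(j,\zeta)$, with $1\le j\le n$;
- *tags* $j$, with $1\le j\le n$;
- two special outcomes $\oplus$ and $\ominus$.

The actions are the tree actions and $4k$ walls, written $(1,l,\pm)$ and $(2,l,\pm)$ for $1\le l\le k$. Every action recognizes $\oplus$ and $\ominus$. The remaining feedback is as follows, with $\sigma$ as in Section 3.2 and $\bot$ a blank symbol.

| Action | Payload $(j,\xi,\zeta)$ | Decoy $(j,\zeta)$ | Tag $j$ |
|---|---|---|---|
| tree action | $(\sigma,\ \zeta)$ | $(\bot,\ \zeta)$ | $(\bot,\ \bot)$ |
| wall $(1,l,\pm)$ | $(x_{jl},\ \zeta+x_j)$ | $(-x_{jl},\ \zeta)$ | $(0,\ \bot)$ |
| wall $(2,l,\pm)$ | $(0,\ \zeta+x_j)$ | $(x_{jl},\ \bot)$ | $(-x_{jl},\ \bot)$ |

A tree action has gain (4) with the new thresholds, where $x_i^\top x_j$ is read as zero outside payloads. We define $y_i(q)$ with the same convention, so (5) still holds.

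A wall with sign $\pm$ gains $\pm1/4$ times the first component of its feedback. Every wall gains $\eta/4$ on $\oplus$ and $-\eta/4$ on $\ominus$. All losses lie in $[0,1]$.

For $q\in\Delta_M$ and $j\ge1$, let $a_j$, $a'_j$ and $a''_j$ be the masses of the payloads, the decoys and the tag with index $j$. Note that $a''_j$ is a single coordinate of $q$.

**Lemma 6.** *If a tree action is optimal at $q$, then $|y_i-a''_i|\le7\eta$ for all $i$, and $y_i+y_{i'}\le1/3+8\eta$ for all $i\ne i'$.*

**Proof.** Wall $(1,l,\pm)$ has expected gain

$$
\frac14\Big(\pm\sum_j(a_j-a'_j)x_{jl}+\eta(q_\oplus-q_\ominus)\Big).
$$

By assumption this is at most $\lambda D\le\eta/16$. Hence $|\sum_j(a_j-a'_j)x_{jl}|\le2\eta$ for every $l\le k$. Multiply by $x_{il}$ and average over $l$. By (P2),

$$
|a_i-a'_i|\le2\eta+\eta\sum_{j\ne i}|a_j-a'_j|\le3\eta .
$$

The second family of walls gives $|a'_i-a''_i|\le3\eta$ in the same way. Also $|y_i-a_i|\le\eta$ by (P2). So $a_i,a'_i,a''_i$ are within $\eta,4\eta,7\eta$ of $y_i$, respectively. The six masses with index $i$ or $i'$ sum to at most one, which gives $3(y_i+y_{i'})\le1+24\eta$. ∎

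**Lemma 7.** *The game is non-degenerate, $N'=4k+2$, and $\epsilon^-\ge\eta$.*

**Proof.** Suppose that tree actions are optimal at two points $q,q'$ of a max-norm ball of radius $\eta$. The tag masses of these points differ by at most $2\eta$. By Lemma 6,

$$
|y_i(q)-y_i(q')|\le16\eta<\frac1{40D}\qquad\text{for all }i. \tag{7}
$$

By (5), the two actions cannot lie on one leg at levels differing by two or more. Suppose that they lie at positive levels of different legs $i,i'$. Then $y_i(q)\ge1/5$, while Lemma 6 gives $y_i(q')\le1/3+8\eta-1/5$. The difference exceeds $1/40$, contradicting (7). So the tree actions whose cells meet the ball are contained in one edge.

Next we show that any edge $\{(i,s-1),(i,s)\}$ ties with all the walls at some point. Put $a_i=a'_i=a''_i=\tau_s$, and divide the remaining mass, which exceeds $1/4$, between $\oplus$ and $\ominus$. The two ends of the edge are the best tree actions, with a common gain in $[0,\eta/16]$. Every wall has gain $\eta(q_\oplus-q_\ominus)/4$, and we can choose the division to make these gains equal.

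Thus each point-local game consists of one edge and all the walls. This gives $N'=4k+2$ and $\epsilon^-\ge\eta$.

It remains to make each action uniquely optimal. The root is uniquely optimal at $\ominus$. For $(i,s)$ with $s\ge1$, take $a_i=a'_i=a''_i=\tau_s+1/(80D)$ and put the rest on $\ominus$. For wall $(1,l,\pm)$, take the uniform distribution on the payloads with $x_{jl}=\pm1$. This wall gains $1/4$, and by (P3) every other action gains less. For wall $(2,l,\pm)$, use the tags with $x_{jl}=\mp1$. ∎

**Lemma 8.** *The game is locally observable, with $V_{\max}\le1$ and $|\mathcal M|\le4d$.*

**Proof.** For an edge of the tree, use the estimators of Lemma 4 with $\sigma$ read as zero outside payloads. The gain of a wall is a function of its own feedback and is at most $1/4$ in absolute value. This handles pairs of walls.

Now take a wall and a tree action $(i,s)$, and let $f(\omega)=\lambda s\,x_i^\top\omega/d$. Apart from the constant $-\lambda\sum_{u=1}^s\tau_u$, the gain of $(i,s)$ equals $f(\omega)-f(\zeta)$ on outcomes where the wall sees a vector $\omega$, and zero elsewhere. The wall can compute $f(\omega)$. The tree action sees $\zeta$ and the kind of the outcome, so it can subtract $f(\zeta)$ exactly when needed.

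We have $|f|\le\lambda D(m'+1)\le1/4+\lambda D$. After adding the constant and the wall's own gain, both estimators are still bounded by one.

All gain vectors lie in the span of a constant, the function $\mathbb I\{\oplus\}-\mathbb I\{\ominus\}$, $d$ coordinate functions on payloads, $k$ on decoys and $k$ on tags. Hence $|\mathcal M|\le d+2k+2\le4d$. ∎

We can now prove the main lower bound.

**Theorem 9.** *Let $d\ge d_0$, $D\ge1$, $d^{13}\le n\le\exp(cd/D^2)$ and $T\ge d^9$ be integers. There is a non-degenerate locally observable game with losses in $[0,1]$ and*

$$
n\le N\le2nD,\quad N'\le CD^2\log n,\quad|\mathcal M|\le4d,\quad V_{\max}\le1,\quad\epsilon^-\ge\frac1{800D},
$$

*for which $R_T^*\ge cD\sqrt{dT\log n}$.*

**Proof.** The game has $N=nD+1+4k$ actions, and Lemmas 7 and 8 give its other parameters. The opponent draws $J$ uniformly and then draws the outcomes independently as follows:

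- with probability $1/4$, a payload with index $J$ and $\xi\sim\mu_m$;
- with probability $1/8$, a payload with index $0$ and $\xi$ uniform;
- with probability $1/4$ each, a decoy with index $J$ or the tag $J$;
- with probability $1/8$, the outcome $\ominus$.

The coordinates of $\zeta$ are drawn from $\mu_{m'}$, independently of each other and of everything else.

Here $y_J=1/4$ and $\tau_D=9/40$. So $(J,D)$ has the largest expected gain, and that gain is at least $\lambda D/40$. The root and the other legs gain at most zero in expectation, and every wall gains $-\eta/32$. Let $E_t$ be as in the proof of Theorem 5, and let $W$ count the rounds in which a wall is played. The expected regret is at least

$$
\max\Big\{\frac{\lambda D}{40}\sum_{t=1}^T\mathbb P(E_t^c),\ \ \frac\eta{32}\,\mathbb E W\Big\}. \tag{8}
$$

Consider an idealized experiment in which walls see $\zeta$ in place of $\zeta+x_j$. The law of a wall's feedback then does not depend on $J$. For the first family, payloads with index $J$ and decoys show opposite signs with equal probability and otherwise look alike. For the second family, the same holds for decoys and tags.

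The feedback of a tree action can be simulated with at most one query, because given a payload, $\sigma$ has law $\nu_{x_i^\top x_J}$ or $\nu_0$. By (P1), the event $E_t$ has probability at most $1/2$ in the idealized experiment.

To compare the two experiments, write $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. This quantity is subadditive over products, and $\mathsf H$ bounds total variation. The function $\sqrt{\mu_{m'}}$ has at most $2m'$ nonzero increments, each of size at most $(\pi/2)(m')^{-3/2}$. So $\mathsf H^2\le5/(m')^2$ between $\mu_{m'}$ and its shift by $\pm1$.

Let $K=\lfloor(m')^2/(500d)\rfloor$. The outcomes are independent given $J$, so we may draw them from two independent stacks, one for wall rounds and one for tree rounds. Condition on $J$ and on the kinds and indices of the first $K$ outcomes in the wall stack. The laws of their displayed vectors in the two experiments are within total variation $\sqrt{5Kd}/m'\le1/10$.

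We can therefore couple the experiments so that, with probability at least $9/10$, they agree until a wall is played for the $(K+1)$-st time. In the real experiment this gives

$$
\mathbb P(E_t)\le\frac12+\frac1{10}+\mathbb P(W>K).
$$

If $\mathbb P(W>K)\le1/10$, the first term of (8) is at least $3\lambda DT/400$, and (3) finishes the proof. Otherwise, by (6) and (3), the second term is at least

$$
\frac{\eta(K+1)}{320}\ge\frac c{\lambda^2D^3d}\ge\frac{cT}{D^3d^2\log n}.
$$

Since $D^4(\log n)^{3/2}\le(D^2\log n)^2\le d^2$, we have $\sqrt T\ge d^{9/2}\ge D^4d^{5/2}(\log n)^{3/2}$. So the last display is at least $cD\sqrt{dT\log n}$. ∎

**Corollary 10.** *Under each reading of $\epsilon_{\mathcal G}$ in (2), the following hold for infinitely many $T$.*

*(a) There is a non-degenerate locally observable game whose minimax regret exceeds (1) by a factor of at least $cT^{1/18}/\log T$.*

*(b) There is such a game with $L_{\max},V_{\max}\le1$, $\epsilon_{\mathcal G}\ge1/800$ and $N'=O(\log T)$ whose minimax regret is at least $cT^{5/9}$.*

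*In particular, no bound of the form $\mathrm{poly}(L_{\max},V_{\max},N',1/\epsilon_{\mathcal G},\log T)\sqrt T$ holds uniformly over games and horizons.*

**Proof.** Apply Theorem 9 with $D=1$ and $T=d^9$. For (a), take $n=\lfloor e^{cd}\rfloor$. Then $N'=O(d)$, so (1) is $O(\sqrt{dT}\log d)$, while $R_T^*\ge cd\sqrt T$. For (b), take $n=d^{13}$. ∎

## 4. Upper bound

Lattimore and Szepesvári (2019b) explore by moving probability along paths toward the greedy action. We use the same idea, with the gap between cells keeping the paths short. Throughout this section the game is non-degenerate and locally observable, and $r=\lfloor1/\epsilon^+\rfloor+1\le2/\epsilon^+$.

**Lemma 11.** *Let $b_0$ be optimal at $q$, and let $a$ be any action. There is a sequence $b_0,b_1,\dots,b_r=a$ in which consecutive actions are equal or neighbors, and $\ell_{b_i}^\top q\le\ell_a^\top q$ for all $i$.*

**Proof.** Pick $q'\in\mathcal C_a$. For $0<i<r$, let $b_i$ be optimal at $(1-i/r)q+(i/r)q'$. Consecutive points are within total variation $1/r<\epsilon^+$, which proves the first claim. For $i<r$,

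$$
(1-i/r)(\ell_{b_i}-\ell_a)^\top q\le(i/r)(\ell_a-\ell_{b_i})^\top q'\le0 .
$$

This proves the second. ∎

**Theorem 12.** *For every non-degenerate locally observable game and every $T$,*

$$
R_T^*\le10\,\frac{V_{\max}}{\epsilon^+}\sqrt{|\mathcal M|\,T\,\min\{\log N,\ |\mathcal M|\log(3T)\}} .
$$

**Proof.** There are finitely many deterministic learners and outcome sequences. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on sequences. Let the comparator $A$ be a function of the sequence, with values in a set of actions $\mathcal A$.

Condition on the history before round $t$. Let $\alpha_a$ be the probability that $A=a$, and let $q$ be the mean of $e_t$. For $\alpha_a>0$, put $u_a=q-\mathbb E[e_t\mid A=a]$.

Fix $b_0$ optimal at $q$. Let $p^a$ be the law of a random endpoint of a random step of the path from $b_0$ to $a$ in Lemma 11, both chosen uniformly. The learner samples from $p=\sum_a\alpha_ap^a$.

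Following Russo and Van Roy (2016), define the matrix

$$
B_{aa'}=\sqrt{\alpha_a\alpha_{a'}}\,(\ell_a-\ell_{b_0})^\top u_{a'} .
$$

Its rank is at most $|\mathcal M|$. By Lemma 11 and $\sum_a\alpha_au_a=0$, the expected regret against $A$ in this round is at most

$$
\sum_a\alpha_a\ell_a^\top u_a=\operatorname{tr}B\le\sqrt{|\mathcal M|}\,\|B\|_F .
$$

Summing the identities of Definition 1 along the path gives, for every $u$,

$$
|(\ell_a-\ell_{b_0})^\top u|\le2rV_{\max}\sum_bp^a_b\|S_bu\|_1 .
$$

Let $\mathcal I_t$ be the conditional mutual information between $A$ and the action and feedback of round $t$. By the inequalities of Jensen and Pinsker,

$$
\|B\|_F^2\le4r^2V_{\max}^2\sum_bp_b\sum_{a'}\alpha_{a'}\|S_bu_{a'}\|_1^2\le8r^2V_{\max}^2\,\mathcal I_t .
$$

The chain rule gives $\sum_t\mathbb E\,\mathcal I_t\le\log|\mathcal A|$. By Cauchy–Schwarz, the total regret against $A$ is at most $rV_{\max}\sqrt{8|\mathcal M|T\log|\mathcal A|}$. Taking $A$ to be the best action in hindsight proves the bound with $\log N$.

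For the other bound, Lemma 11 shows that all vectors $\ell_a-\ell_1$ have max norm at most $2rV_{\max}$. Let $\mathcal A$ be a maximal set of actions whose loss vectors are pairwise more than $2rV_{\max}/\sqrt T$ apart in max norm. Comparing volumes gives $|\mathcal A|\le(1+2\sqrt T)^{|\mathcal M|}\le(3T)^{|\mathcal M|}$. Take $A$ to be the element of $\mathcal A$ nearest to the best action. This adds at most $2rV_{\max}\sqrt T$ to the regret. ∎

By (2), this matches Theorem 9 up to an absolute constant under every reading of $\epsilon_{\mathcal G}$. It also matches Theorem 5 whenever $D\le n$, since then $\log N=O(\log n)$.

## 5. Discussion

When $N$ is at most polynomial in $T$, Theorem 12 gives regret $O\big((V_{\max}/\epsilon_{\mathcal G})\sqrt{|\mathcal M|T\log T}\big)$. In that regime the order claimed in (1) is attainable, even without the term involving $N'$. For exponentially many actions, $\sqrt{|\mathcal M|}$ must be replaced by $|\mathcal M|$. The size of the point-local games controls the regret of a fixed game in the long run, but not the worst case at a given horizon.

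The failing step in the proof of (1) differs from the one noted by Lattimore and Szepesvári (2019a). Lemma 11 of Bartók (2013) confines the outcome frequency to a parallelotope defined by a basis of loss differences. His Lemma 12 shows that small *balls* fit inside point-local games, and the algorithm applies this to parallelotopes.

The mismatch is not only one of units. Take $D=1$, $n=\lfloor e^{cd}\rfloor$ and $T=\lceil d\log n\rceil$ in Theorem 5. Then $\lambda$ is of constant order, so any two non-neighboring cells are separated by a constant in some loss difference. The regret is still of order $d\sqrt T$.

Our results do not refute a version of (1) in which $\epsilon_{\mathcal G}$ is redefined as an admissible parallelotope width. Nor do they refute the weaker bound with $|\mathcal M|$ replaced by the number of outcomes, which is very large in our games.

We leave two questions open. The first is whether the factor $\sqrt{\log T}$ is needed in the part of Theorem 12 that is free of $N$. The second concerns the Euclidean gap. There our lower bound needs $\log N=O(\epsilon_{\mathcal G}^2|\mathcal M|)$ and point-local games of growing size, and we do not know whether either restriction can be dropped.

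## Appendix A. Proof of Lemma 3

We first show that the queries reveal little about a uniform point of the whole cube. We then show that a random subset of the cube behaves like the cube for all transcripts at once. This second part is a uniform version of the soft-covering argument (Han and Verdú, 1993), and it uses Maurey's sampling method (Pisier, 1981).

Write $\nu_g(y)=\frac2{3m}\exp\psi((y-g)/m)$, where $\psi=\log(\phi+\beta)$ and $\beta=m/(8m+2)\ge1/10$. The derivative $\psi'$ is bounded and Lipschitz, with absolute constants.

If $|g-g'|=2$, then $|\log(\nu_g/\nu_{g'})|\le C/m$. Bounding relative entropy by the $\chi^2$ divergence gives

$$
\mathrm{KL}(\nu_g\,\|\,\nu_{g'})\le C/m^2. \tag{9}
$$

Taylor's theorem gives

$$
\log\nu_g(y)=\log\nu_0(y)-\frac gm\,\psi'(y/m)+r_y(g),\qquad|r_y(g)|\le Cg^2/m^2. \tag{10}
$$

It suffices to treat deterministic procedures with exactly $T$ queries. For a transcript $h=(u_t,y_t)_{t\le T}$ and $\theta\in\{\pm1\}^d$, put

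$$
p_\theta(h)=\prod_t\nu_{u_t^\top\theta}(y_t),\qquad\bar p(h)=\mathbb E_\theta\,p_\theta(h),\qquad\rho_h(\theta)=\frac{p_\theta(h)}{\bar p(h)},
$$

where $\mathbb E_\theta$ averages over the cube. Sums over $h$ run over the transcripts consistent with the procedure, so $\sum_hp_\theta(h)=1$. Let $\Lambda=n^{1/4}$.

**Step 1: the whole cube.** Run any procedure with a uniform $\theta$ in place of $x_J$, and let $H$ be its transcript. The coordinates of $\theta$ are independent, and flipping one changes each $u_t^\top\theta$ by $2$. By (9) and the chain rule,

$$
I(\theta;H)\le\sum_{l=1}^dI(\theta_l;H\mid\theta_{-l})\le\frac{CdT}{m^2}\le Cc_0\log n .
$$

The variable $\log\rho_H(\theta)$ has mean $I(\theta;H)$. Its negative part has mean at most $1/e$, because $\rho\log(1/\rho)\le1/e$. For small $c_0$ and large $d_0$, Markov's inequality gives

$$
\mathbb P(\rho_H(\theta)>\Lambda)\le\frac{I(\theta;H)+1}{\log\Lambda}\le\frac1{10}.
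$$

Therefore

$$
\sum_h\bar p(h)\,\mathbb E_\theta\min\{\rho_h(\theta),\Lambda\}\ge\mathbb P(\rho_H(\theta)\le\Lambda)\ge0.9. \tag{11}
$$

**Step 2: approximating all likelihoods.** By (10), $\log\rho_h(\theta)$ is an affine function of $\theta$ plus the remainder $\sum_tr_{y_t}(u_t^\top\theta)$. Each term of the remainder is at most $Cd^2/m^2$ in absolute value, and $Td^2/m^2\le d\log n\le d^2$.

Let $\mathcal E$ be the set of functions $\theta\mapsto\chi(u^\top\theta)$, where $u\in\{\pm1\}^d$ and $\chi$ takes values in $\{\pm1\}$. Since $u^\top\theta$ takes $d+1$ values, $|\mathcal E|\le2^{2d+1}$. The remainder lies in $Cd^2\operatorname{conv}(\mathcal E)$.

Sample $s$ elements of $\mathcal E$ from a convex combination representing the remainder, and scale their average by $Cd^2$. By Hoeffding's inequality and a union bound over the $2^d$ points, a fixed $s=O(d^5)$ suffices for some such sample to approximate the remainder within $0.1$ everywhere. There are at most $|\mathcal E|^s=e^{O(d^6)}$ scaled averages.

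Let $\mathcal F$ consist of all sums of an affine function and one of these averages. This class does not depend on the procedure or on $x_1,\dots,x_n$. Every $\log\rho_h$ is uniformly within $0.1$ of a member of $\mathcal F$.

For a fixed average, the superlevel sets of the corresponding members of $\mathcal F$ form a class of VC dimension at most $d+1$. By Sauer's lemma there are at most $(2^d+1)^{d+1}$ of them. So $\mathcal F$ has $e^{O(d^6)}$ superlevel sets in total.

**Step 3: the random vectors.** By Hoeffding's inequality and a union bound, the following event has probability at least $3/4$: for each of these sets, the fraction of the $x_j$ in it is within $Cd^3/\sqrt n$ of its measure in the cube. Assume this event.

For $f\in\mathcal F$, write

$$
\min\{e^f,\Lambda\}=\int_0^\Lambda\mathbb I\{e^f>\gamma\}\,d\gamma .
$$

The averages of this function over the $x_j$ and over the cube then differ by at most $C\Lambda d^3/\sqrt n\le Cd^{-1/4}\le0.1$. Hence every transcript satisfies

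$$
\frac1n\sum_j\min\{\rho_h(x_j),\Lambda\}\ge e^{-0.2}\,\mathbb E_\theta\min\{\rho_h(\theta),\Lambda\}-0.1 .
$$

Combining this with (11), every procedure satisfies

$$
\sum_h\bar p(h)\,\frac1n\sum_j\min\{\rho_h(x_j),\Lambda\}\ge0.9e^{-0.2}-0.1\ge0.6 .
$$

Without the truncation at $\Lambda$, the left side equals one. If the procedure guesses $\hat J(h)$, its success probability is therefore

$$
\frac1n\sum_h\bar p(h)\,\rho_h(x_{\hat J(h)})\le\frac\Lambda n+\sum_h\bar p(h)\,\frac1n\sum_j\big(\rho_h(x_j)-\Lambda\big)_+\le n^{-3/4}+0.4\le\frac12 .
$$

This proves the lemma. ∎
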